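\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\vol}{vol}

\title{Exactly Fair Linear Classification on Smoothed Data:\\ One Algorithm for All Confusion-Matrix Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accuracy, the $F_1$ score and the usual group fairness measures are functions of the group-wise confusion matrices of a classifier. Ye and Xie proposed to optimize such measures without relaxation, and left large instances to a heuristic. For linear classifiers on $N$ points with $n$ features, the known exact guarantee for a general criterion comes from inspecting about $N^n$ labelings. We show that a random perturbation of the data removes $n$ from this exponent. Fix a number $G\ge2$ of groups and take any dataset in the unit ball. Add Gaussian noise of scale $\sigma$ to the features, and redraw each group--label pair with probability $\sigma$. With high probability, our algorithm lists \emph{every} tuple of confusion matrices that a linear classifier attains on the data, with a classifier for each, in $N^{2G}\,2^{O(n^2)}(\log N/\sigma)^{O(n)}$ arithmetic operations. For fixed $n$ and $\sigma$, this is polylogarithmic time per candidate tuple. It gives the global optimum of any criterion based on these matrices, including discontinuous ones and several zero-tolerance constraints at once. The main step shows that a tuple which is narrowly missed in sufficiently many places is attained exactly. Under the randomized exponential time hypothesis, the exponent of $1/\sigma$ cannot be reduced to $o(n)$.
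\end{abstract}

\section{Introduction}
Classifiers used in lending, medicine and criminal justice are often required to treat protected groups alike. The requirement may be equal overall misclassification rates (OMR), equal false positive rates, equal opportunity, demographic parity, or several of these. Each is a condition on counts of correct predictions, and such counts are discontinuous in the parameters of the classifier. Most training methods therefore work with a convex substitute.

Ye and Xie \cite{yx} argued for keeping the measures exact. Their framework has one binary variable per data point and expresses many fairness measures, as well as the $F_1$ score, in a common form. They solve small instances with a mixed-integer solver. On large instances they alternate between selecting subdata and retraining, and their error bound for this heuristic depends on its distance from an unknown optimal selection. This leaves a basic question: can one method be exact, handle every such measure, and avoid exhaustive search? We answer it affirmatively for linear classifiers on randomly perturbed data, when the number of groups is fixed and the loss is also measured by counts.

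\subsection{Relevant Literature}
\noindent\textbf{Fair Classification:}
Tractable substitutes for fairness constraints appear in \cite{zafar,olfat}, and worst-case hardness of the exact problem in \cite{woodworth}. The reductions in \cite{agarwal,alabi} cover broad families of criteria. They assume a classification oracle and return an approximately optimal mixture of classifiers. Mixed-integer formulations \cite{yx,nemecek} return a single classifier, and their growth with $N$ is a recognized bottleneck \cite{justin}.

\medskip\noindent\textbf{Exact Linear Classification:}
Halfspaces induce $\Theta(N^n)$ labelings of $N$ points in general position in $\mathbb{R}^n$, and any objective can be optimized by enumerating them \cite{eos,he}. Lipschitz functions of two rates can be optimized to additive error $\varepsilon$ in time $O(N+\varepsilon^{-n}\log^4(1/\varepsilon))$ \cite{mp}. For worst-case lower bounds, see \cite{gkr,mop}. We know of no earlier exact method for a general criterion whose exponent of $N$ is independent of $n$, even on Gaussian data.

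\medskip\noindent\textbf{Smoothed Analysis:}
Our data model follows Spielman and Teng \cite{st}. Smoothing is known to help approximate learning of halfspaces \cite{kkm,ckkms}. Exact smoothed optimization commonly relies on the best solution being isolated \cite{bv}, and optimistic search of a Brownian path relies on there being few near-optimal points \cite{grill}. Like \cite{grill}, we prune a search tree with confidence bounds. With arbitrary constraints, however, we must decide whether a random lattice-valued function takes a prescribed value, and this calls for a different analysis.

\medskip\noindent\textbf{Probabilistic Tools:}
We borrow four classical ideas: extracting fair coins from independent variables \cite{mcdonald}, constructing Frostman measures by flows on a tree \cite{morters}, bounding occupation moments by local nondeterminism \cite{berman,pitt}, and sampling replicas from a Gibbs measure \cite{talagrand}. The versions we need are proved below.

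\subsection{Summary of Contributions}
We call the tuple of group-wise confusion matrices a \emph{table}. For a fixed number $G\ge2$ of groups and smoothed data, our contributions are as follows.
\begin{enumerate}[(i)]
\item We give a refining strategy that, with high probability, lists all tables attained by linear classifiers. Its running time is $N^{2G}$ times a factor that is polylogarithmic in $N$ for fixed $n$ and $\sigma$ (Theorem~\ref{main}). This improves on enumeration whenever $n>2G$.
\item We prove that many near misses of a table force an exact hit, provided they occur in regions that attain many distinct tables (Proposition~\ref{hit}). A capacity argument pays for all other regions.
\item We deduce exact optimization of every function of the table, with no convexity, continuity or constraint qualification (Corollary~\ref{cor}).
\item We show that the factor $\sigma^{-O(n)}$ cannot become $\sigma^{-o(n)}$ under the randomized exponential time hypothesis (Proposition~\ref{lower}).
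\end{enumerate}
Section~\ref{s:model} states the model and the main theorem. Section~\ref{s:alg} presents the algorithm, and Section~\ref{s:time} bounds its running time. Section~\ref{s:var} treats particular fairness measures, Section~\ref{s:lower} proves the lower bound, and Section~\ref{s:end} concludes.

\medskip\noindent\emph{Notation:} We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ without a subscript is the maximum norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $G$. Time is the number of arithmetic operations and comparisons on real numbers.

\section{A Motivating Special Case and the General Model}\label{s:model}
\subsection{Zero-tolerance OMR Fairness}
Point $i\in[N]$ has features $x_i\in\mathbb{R}^n$, a label $y_i\in\{-1,1\}$ and a group $g_i\in[G]$. The classifier $(w,b)$ predicts $+1$ exactly when $w^\top x+b\ge0$. Let $z_i(w,b)$ be $1$ if the prediction for point $i$ is correct, and $0$ otherwise.

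Suppose that two groups have sizes $D_+$ and $D_-$, and that $t_+$ and $t_-$ of their members are classified correctly. Zero-tolerance OMR fairness asks us to maximize $t_++t_-$ subject to $t_+/D_+=t_-/D_-$. Only $\gcd(D_+,D_-)+1$ pairs satisfy this constraint. A classifier may therefore be almost fair while no classifier of similar accuracy is exactly fair. We need to know precisely which counts can occur.

In general, the group--label pairs split $[N]$ into $m=2G$ \emph{strata} $I_1,\dots,I_m$. The table of $(w,b)$ is the vector $c(w,b)\in\mathbb{Z}^m$ with
\[
c_j(w,b)=\sum_{i\in I_j}z_i(w,b).
\]
It determines every group's confusion matrix. We study
\begin{equation}\label{problem}
\min_{w,b}\ \Psi\big(c(w,b)\big),
\end{equation}
where $\Psi$ is arbitrary and may take the value $+\infty$. Problem \eqref{problem} is the count-based form of the framework in \cite{yx}. It differs from their SVM instance in two ways: the loss does not weight points by their margins, and $z$ is the actual outcome of the classifier rather than a separate decision variable.

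\subsection{Smoothed Data and the Main Theorem}
\begin{definition}
Let $n\ge2$, $N\ge3$ and $\sigma\in(0,1]$. An adversary chooses labels, groups, and centers $a_i$ with $\|a_i\|_2\le1$. The features $x_i\sim\mathcal{N}(a_i,\sigma^2I)$ are drawn independently.
\begin{itemize}
\item In \emph{Model A}, each pair $(g_i,y_i)$ is also replaced, independently with probability $\sigma$, by a uniformly random pair.
\item In \emph{Model B}, groups and labels are left unchanged, and every stratum has at least $\alpha N$ points for some $\alpha>0$.
\end{itemize}
\end{definition}

\begin{theorem}\label{main}
Fix $G\ge2$ and let $m=2G$. In either model, the following holds with probability at least $1-N^{-10}$, simultaneously for all nonempty lists $\T\subseteq\{0,\dots,N\}^m$. Given the data, $\sigma$ and $\T$, Algorithm~\ref{alg} finds every table in $\T$ that is attained by a linear classifier, together with such a classifier. If $\T$ is covered by $Q$ cubes of side $\sqrt N$, its running time is at most $QN^{m/2}F$. In Model A,
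\[
F=2^{O(n^2)}(\log N/\sigma)^{O(n)}.
\]
In Model B, $F=N^{o(1)}$ for fixed $n$, $\sigma$ and $\alpha$. In particular, all attainable tables are listed in time $O(N^mF)$.
\end{theorem}

We remark that (i) the algorithm is deterministic and does not know the centers; and (ii) every classifier it reports can be checked on the data, whereas completeness of the list holds with high probability and is not certified.

\section{The Refining Strategy}\label{s:alg}
The algorithm subdivides the parameter space into cells. In each cell it selects the subdata whose predictions are still undecided and fits a polynomial to the counts. It refines the cell only if a table that has not yet been found might occur there.

\subsection{Patches and Slabs}
Let $\gamma_0,\gamma_1,\gamma_2$ be sufficiently large constants, chosen in this order. Put
\[
L=\lceil\gamma_0n(n+\log(N/\sigma))\rceil,\qquad R=\lceil8n\sqrt L\,\rceil .
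\]
Call $x_i$ \emph{typical} if $\|x_i-a_i\|\le3\sigma\sqrt L$. This fails with probability at most $e^{-4L}$, and it implies $\|x_i\|_1\le R/2$.

On typical data, every linear labeling is realized with $\|w\|=1$ and $|b|\le R$. We treat the $2n$ possible positions and signs of a largest coordinate of $w$ separately. After a signed permutation of the features, each case consists of the scores
\[
f_\theta(x)=x^{(1)}+\theta_1x^{(2)}+\dots+\theta_{n-1}x^{(n)}+R\theta_n,\qquad \theta\in[-1,1]^n .
\]
Let $c(\theta)$ be the corresponding table. If $x$ is typical, or is a typical point shifted in the first coordinate, then
\begin{equation}\label{lip}
|f_\theta(x)-f_{\theta'}(x)|\le2R\|\theta-\theta'\|.
\end{equation}

Let $s_0$ be the largest power of $1/2$ not exceeding $\sigma/(100R\sqrt L)$, and let $h_0=2Rs_0$. Tile $[-1,1]^n$ by cubes of side $s_0$, called \emph{patches}. Tile each patch by closed \emph{level-$\ell$ cells} of side $s_\ell=4^{-\ell}s_0$, so that every cell has $4^n$ children. Fix an order of the children. It induces a lexicographic order on each level.

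We analyze one patch at a time. With $\theta^\circ$ its center, define
\[
S_0=\{x:|f_{\theta^\circ}(x)|\le h_0\},\quad \nu_j=\sum_{i\in I_j}\Prob(x_i\in S_0),\quad k_0=\sum_j\nu_j,\quad \lambda=\frac{k_0}{s_0},\quad k_\ell=\lambda s_\ell .
\]
Thus $k_\ell$ measures how many predictions can change within a level-$\ell$ cell. Below level $0$, only levels with $k_\ell\ge1$ will be used. The constant $\gamma_0$ ensures that each union bound over patches, cells, tables, and the grid pairs and blocks defined later involves at most $e^L$ events.

\begin{lemma}\label{overlap}
With probability at least $1-e^{-L}$ over the groups and labels, $\nu_j\ge k_0/K-1$ for every patch and every $j$. Here $1\le K=O(L/\sigma)$ in Model A, and $K=\alpha^{-1}\exp(2/\sigma^2+3\sqrt{\log N}/\sigma)$ in Model B.
\end{lemma}
\begin{proof}
In Model A, $\nu_j$ is a sum of independent variables in $[0,1]$, with total mean at least $\sigma k_0/m$. The claim is trivial if $k_0\le K$. Otherwise, for a large enough constant in $K$, Chernoff's bound gives $\nu_j\ge\sigma k_0/(2m)$ except with probability $e^{-2L}$.

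In Model B, the log-likelihood ratio of the law of $x_i$ to that of $x_l$ has distribution $\mathcal{N}(\delta^2/2,\delta^2)$ under the former, where $\delta\le2/\sigma$. It exceeds $\log(\alpha K)$ with probability at most $1/N$. Hence $\Prob(x_i\in S_0)\le\alpha K\,\Prob(x_l\in S_0)+1/N$. Average over $l\in I_j$ and sum over $i$.
\end{proof}

From now on we condition on such groups and labels, and set
\[
\mu(\theta)=\E\,c(\theta),\qquad P=\gamma_22^nKL/\sigma,\qquad \Delta_\ell=P\sqrt{k_\ell}.
\]
There are $P^{O(n)}$ patches. We shall prove Theorem~\ref{main} with $F=P^{O(n)}$, which has the stated size in both models.

\begin{lemma}\label{slab}
Let $\theta\ne\theta'$ lie in the patch.
\begin{enumerate}[(a)]
\item Let $J\subseteq[-4h_0,4h_0]$ be an interval. The expected number of $i\in I_j$ with $f_\theta(x_i)\in J$ lies between $\frac{|J|}{2h_0}(\nu_j/3-e^{-L})$ and $\frac{|J|}{2h_0}(3\nu_j+e^{-L})$. The same holds if only typical points are counted.
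\item Let $r\le s_0$, $h=2Rr$ and $J=(-2h,-h)$. For every $i$,
\[
\Prob\big(x_i\text{ typical},\ f_\theta(x_i)\in J,\ |f_{\theta'}(x_i)|\le5h\big)\le\frac{Pr}{\|\theta-\theta'\|}\,\Prob\big(f_\theta(x_i)\in J\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on typical values of the last $n-1$ coordinates of $x_i$. By \eqref{lip}, the events $f_\theta(x_i)\in J$ and $x_i\in S_0$ confine the first coordinate to intervals of lengths $|J|$ and $2h_0$. Both lie in a common interval of length $9h_0\le\sigma/(5\sqrt L)$. If the common interval contains a typical value, the Gaussian density varies on it by a factor of at most $3$. All remaining terms come from atypical points, which contribute at most $e^{-4L}/\sigma$ per unit length of either interval. Sum over $i$.

(b) Put $\delta=\theta'-\theta$, and assume $\|\delta\|>28r$, since otherwise the claim is trivial. The event requires $|f_{\theta'}(x_i)-f_\theta(x_i)|\le7h$. If $|\delta_n|=\|\delta\|$, this difference is at least $R\|\delta\|/2>7h$ at typical points, so the event is empty. Otherwise let $u=(0,\delta_1,\dots,\delta_{n-1})$ and $w=(1,\theta_1,\dots,\theta_{n-1})$. Given $f_\theta(x_i)$, the difference is Gaussian with variance
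\[
\sigma^2\Big(\|u\|_2^2-\frac{(u^\top w)^2}{\|w\|_2^2}\Big)\ge\frac{\sigma^2\|u\|_2^2}{\|w\|_2^2}\ge\frac{\sigma^2\|\delta\|^2}{n},
\]
because $(u^\top w)^2\le\|u\|_2^2(\|w\|_2^2-1)$. The conditional probability is thus at most $14h\sqrt n/(\sigma\|\delta\|)\le Pr/\|\delta\|$.
\end{proof}

If $k_0\ge1$ and $r\le4s_0$, part (a) shows that the slab $\{|f_\theta|\le2Rr\}$ contains at most $4\lambda r$ points in expectation. With \eqref{lip}, this gives
\begin{equation}\label{mean}
\|\mu(\theta)-\mu(\theta')\|_1\le4\lambda\|\theta-\theta'\|+1 .
\end{equation}

\begin{lemma}\label{regular}
The following event $\mathcal{E}$ has probability $1-O(e^{-L})$. All points are typical. In every patch, the number $N_0$ of points in $S_0$ satisfies $|N_0-k_0|\le k_0/4+O(L)$. In every patch with $k_0\ge1$, and for all $\theta,\theta'$ in it and $r\le s_0$, the slab $\{|f_\theta|\le2Rr\}$ contains $O(\lambda r+L)$ points and
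\begin{equation}\label{noise}
\|(c-\mu)(\theta)-(c-\mu)(\theta')\|_1\le O(L)\sqrt{1+\lambda\|\theta-\theta'\|}.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $N_0$ is Chernoff's. Next, let $\theta,\theta'$ lie on a grid of spacing $1/\lambda$, and let $r\le3s_0$ be a multiple of $1/\lambda$. The difference $c_j(\theta)-c_j(\theta')$ is a sum of independent variables in $\{-1,0,1\}$ with total variance at most $4\lambda\|\theta-\theta'\|+1$. Bernstein's inequality gives \eqref{noise} and the slab count, each with failure probability $e^{-2L}$, and we take a union bound. By \eqref{lip}, the points of a general slab lie in a grid slab of radius at most $r+2/\lambda$. Finally, moving $\theta$ to a nearest grid point changes $c$ by $O(L)$ and $\mu$ by $O(1)$.
\end{proof}

\subsection{A Polynomial Model of the Counts}
The counts can vary by order $k_\ell$ within a cell. Most of this variation is smooth and can be estimated from the data.

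\begin{lemma}\label{poly}
There is a degree $d=O(R^2/\sigma^2)$ with the following property. Let $C$ be a level-$\ell$ cell with $k_\ell\ge1$, and place on it a grid of spacing $s_\ell/(2nd^2)$. For each $j$, let $q_j$ be a polynomial of degree at most $d$ that minimizes the maximum of $|q_j-c_j|$ over the grid. On $\mathcal{E}$, we have $\|q(\theta)-c(\theta)\|=O(L\sqrt{k_\ell})$ for all $\theta\in C$.
\end{lemma}
\begin{proof}
Given typical values of its last $n-1$ coordinates, point $i$ is classified correctly with probability $\Phi(u)$. Here $\Phi$ is the normal distribution function, and $u$ is affine in $\theta$ with $|u|\le3R/\sigma$. The coefficient of $u^{2t+1}$ in $\Phi$ is at most $1/(2^tt!)$ in absolute value. A Taylor polynomial of degree $d=O(R^2/\sigma^2)$ is therefore accurate to $1/(2N)$ on this range. Taking expectations and summing shows that $\mu_j$ is within $1$ of a polynomial of degree at most $d$. By \eqref{noise}, $c_j$ is within $\epsilon=O(L\sqrt{k_\ell})$ of such a polynomial $q_j^*$ on $C$.

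Hence $|q_j-q_j^*|\le2\epsilon$ on the grid. By Markov's inequality for polynomials, each partial derivative of $q_j-q_j^*$ is at most $2d^2/s_\ell$ times $\max_C|q_j-q_j^*|$. This maximum is therefore at most twice the maximum over the grid. So $|q_j-c_j|\le5\epsilon$ on $C$.
\end{proof}

\subsection{The Algorithm and Its Correctness}
For each patch, let $\hat k_0$ be the least power of $4$ that is at least $\max\{N_0,1\}$, and put $\hat k_\ell=4^{-\ell}\hat k_0$. On $\mathcal{E}$, if $\hat k_0>\gamma_1L$, then $k_\ell/2\le\hat k_\ell\le8k_\ell$. A \emph{level-$\ell$ box} is a half-open cube of the grid $\hat k_\ell^{1/2}\mathbb{Z}^m$. A table is \emph{missing} if it belongs to $\T$ and no classifier has yet been recorded for it.

\begin{algorithm}[ht]
\caption{Listing the Attainable Tables in $\T$}\label{alg}
\begin{algorithmic}[1]
\State For each patch $C$, call \Call{Refine}{$C,0,\mathcal{L}$}, where $\mathcal{L}$ lists the level-$0$ boxes meeting $\T$.
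\Procedure{Refine}{$C,\ell,\mathcal{L}$}
\State Select the subdata of points whose prediction is not constant on $C$.
\State If $\hat k_\ell\le\gamma_1L$, enumerate all labelings realized in $C$, record a classifier for each missing table that occurs, and return.
\State Fit the polynomial $q$ of Lemma~\ref{poly}.
\State Delete from $\mathcal{L}$ every box that contains no missing table or is at distance more than $\gamma_1L\hat k_\ell^{1/2}$ from $q(C)$.\label{prune}
\State If $\mathcal{L}$ is empty, return. Otherwise split each of its boxes into $2^m$ boxes, forming $\mathcal{L}'$.
\State For each child $C'$ of $C$ in order, call \Call{Refine}{$C',\ell+1,\mathcal{L}'$} with a fresh copy of $\mathcal{L}'$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{correct}
On $\mathcal{E}$, the algorithm finds all attainable tables in $\T$. When the call on a cell $C$ starts, no missing table is attained in an earlier cell of the same level and patch. Each call at a level $\ell\ge1$ costs $P^{O(n)}(k_\ell+|\mathcal{L}|)$, excluding recursive calls.
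\end{proposition}
\begin{proof}
By Lemma~\ref{poly}, line~\ref{prune} never deletes a box containing a missing table attained in $C$. Thus all such tables lie in boxes of $\mathcal{L}$ whenever a call starts. By induction from the leaves, none remains missing when the call ends. Any cell earlier than $C$ lies in a cell whose call has already ended. This proves the first two claims.

The subdata is selected from the parent's subdata, which has $O(k_\ell+L)$ points. The contribution of all other points is passed down as a constant vector. Fitting $q$ requires $P^{O(n)}$ evaluations of $c$ and rational linear programs of bit size $P^{O(n)}$. Each distance test is a system of $2n+2m$ polynomial inequalities of degree at most $d$ in $n$ variables. Renegar \cite{renegar} decides $t$ such inequalities in $(td)^{O(n)}$ operations. A counter of missing tables is stored for each box that meets $\T$.

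At a leaf there are $O(L)$ undecided points and $L^{O(n)}$ labelings. We list them by adding one point at a time, testing each extension with a linear program solved by trying all bases.
\end{proof}

\section{Running Time of the Refining Strategy}\label{s:time}
It remains to bound the number of pairs of a cell and a box that survive line~\ref{prune}. The danger is a table that looks plausible in very many cells and is attained in none. Fix a patch with $k_0\ge1$.

\subsection{Fair Coins in the Data}
We first isolate randomness that changes the table of one classifier while leaving the tables of specified other classifiers unchanged.

\begin{lemma}\label{coins}
Suppose that $k_0\ge2K$. For $t\in[p]$, fix a parameter $\theta^t$, a radius $r_t\in[0,s_0]$, and a set $\Pi_t$ of at most $p$ parameters at distance at least $pP^2r_t$ from $\theta^t$, all in the patch. The data can be generated in two stages. In the first, each point independently either receives its position, or becomes a \emph{coin} with a role $t\in[p]$ and two possible positions. In the second, independent fair flips choose the positions of the coins. Moreover:
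\begin{enumerate}[(a)]
\item all $\theta$ within $r_t$ of $\theta^t$ predict $-1$ at the first position of a role-$t$ coin and $+1$ at the second;
\item if $\theta$ is within $r_t$ of a member of $\Pi_t$, role-$t$ flips do not affect its predictions;
\item the number $n_{tj}$ of role-$t$ coins in $I_j$ has mean at least $\lambda r_t/(pP)$;
\item for any $\theta\neq\theta^t$ in the patch, the expected number of role-$t$ coins whose flip affects its prediction is at most $2P\lambda r_t^2/\|\theta-\theta^t\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $t$, put $h=2Rr_t$, and let $\varphi_i$ be the density of $x_i$. Let $A_{it}$ consist of the typical positions $x$ of point $i$ with $f_{\theta^t}(x)\in(-2h,-h)$ and $|f_\theta(x)|>5h$ for all $\theta\in\Pi_t$. Pair $x\in A_{it}$ with $x+3he_1$. The second point lies outside $A_{it}$ and satisfies $\varphi_i(x+3he_1)\ge\varphi_i(x)/3$.

The measure that puts density $\varphi_i(x)/(3p)$ on both members of every pair is therefore at most $\varphi_i/p$. These $p$ measures and the remainder express $\varphi_i$ as a mixture, which defines the two stages. Properties (a) and (b) follow from \eqref{lip}.

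Lemma~\ref{overlap} gives $\nu_j\ge k_0/(2K)\ge1$. By Lemma~\ref{slab},
\[
\sum_{i\in I_j}\Prob(x_i\in A_{it})\ge\frac{r_t}{2s_0}\Big(\frac{\nu_j}3-e^{-L}-\frac{3\nu_j+e^{-L}}{P}\Big)\ge\frac{\lambda r_t}{24K}.
\]
Multiplying by $2/(3p)$ proves (c). A flip can affect the prediction of $\theta$ only if $|f_\theta(x)|\le3h$, so Lemma~\ref{slab} also gives (d).
\end{proof}

\subsection{Saturated Blocks Attain Many Tables}
Let $\ell^*$ be the level with $1\le k_{\ell^*}<4$. For $\ell\le\ell^*$, a \emph{level-$\ell$ block} is a pair $B=(C,H)$, where $C$ is a level-$\ell$ cell, $H$ is a half-open cube of the grid $\sqrt{k_\ell}\,\mathbb{Z}^m$, and the set $\{\theta\in C:\mu(\theta)\in H\}$ is nonempty. We also write $B$ for this set, and fix a representative $\theta_B\in B$. Blocks are deterministic and are used only in the analysis. They form a forest in which each non-leaf has between $1$ and $4^n2^m$ children. On $\mathcal{E}$, inequality \eqref{noise} gives
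\begin{equation}\label{osc}
\|c(\theta)-c(\theta_B)\|_1\le\Delta_\ell\qquad(\theta\in B).
\end{equation}

Define the \emph{capacity} of a leaf block to be $k_{\ell^*}^{m/2}$. For any other level-$\ell$ block, set
\[
\capa(B)=\min\Big\{k_\ell^{m/2},\ \sum_{B'\text{ child of }B}\capa(B')\Big\}.
\]
Call $B$ \emph{saturated} if $\capa(B)=k_\ell^{m/2}$. Let $\mathcal{D}(B)$ be the set of differences $c(\theta)-c(\theta_B)$ of $\ell_1$-norm at most $\Delta_\ell$, where $\theta$ ranges over the representatives of the leaves below $B$.

\begin{proposition}\label{rich}
There is a constant $\beta\ge1$ with the following property. Call a level-$\ell$ block \emph{rich} if $|\mathcal{D}(B)|\ge\Delta_\ell^m/P^\beta$. If $k_0\ge2K$ and $B$ is saturated, then $\Prob(\mathcal{E}\text{ holds and }B\text{ is not rich})\le e^{-2L}$.
\end{proposition}
\begin{proof}
\textbf{Step 1.} We construct a spread-out measure on $B$. Send a flow of value $k_\ell^{m/2}$ down from $B$, splitting it among children in proportion to their capacities. No block receives more than its capacity. After normalization, this is a probability measure $\omega$ on the leaves below $B$, which we identify with their representatives. Each level-$\ell'$ descendant has mass at most $(k_{\ell'}/k_\ell)^{m/2}$.

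Call $\theta$ and $\theta'$ \emph{compatible} if $\|\mu(\theta)-\mu(\theta')\|_1$ is at most the right side of \eqref{noise}. This relation is deterministic, and on $\mathcal{E}$ it holds whenever $c(\theta)=c(\theta')$.

Fix $\theta'\in B$. The compatible $\theta$ within distance $s_{\ell'}$ of it lie in at most $4^nO(L)^m=P^{O(1)}$ blocks of level $\ell'$. Assign each $\theta\in B$ to the largest $\ell'\in[\ell,\ell^*]$ with $\|\theta-\theta'\|\le s_{\ell'}$. Then $1+\lambda\|\theta-\theta'\|\ge k_{\ell'}/4$. Summing over at most $L$ levels gives
\begin{equation}\label{energy}
\sum_{\theta\text{ compatible with }\theta'}\frac{\omega(\theta)}{(1+\lambda\|\theta-\theta'\|)^{m/2}}\le P^{O(1)}k_\ell^{-m/2}.
\end{equation}

\textbf{Step 2.} We bound the probability that many classifiers share a table. Let $p=L$, fix $\theta^0,\dots,\theta^p\in B$, and put $\rho_t=\min_{l<t}\|\theta^t-\theta^l\|$. Apply Lemma~\ref{coins} with $\Pi_t=\{\theta^0,\dots,\theta^{t-1}\}$ and $r_t=\rho_t/(pP^2)$.

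Condition on the first stage, which determines $c(\theta^0)$, and reveal the flips role by role. The table $c(\theta^t)$ does not depend on later roles. Given the earlier roles, its coordinates are independent shifted $\mathrm{Bin}(n_{tj},1/2)$ variables, whose atoms are at most $(1+n_{tj})^{-1/2}$.

For a sum $Z$ of independent Bernoulli variables and $a\ge1$, the bound $\Prob(Z<\E Z/2)\le e^{-\E Z/8}$ implies $\E(1+Z)^{-a}\le(O(a)/(1+\E Z))^a$. H\"older's inequality with $pm$ factors and Lemma~\ref{coins}(c) now yield
\begin{equation}\label{lnd}
\Prob\big(c(\theta^0)=\dots=c(\theta^p)\big)\le\E\prod_{t,j}(1+n_{tj})^{-1/2}\le\prod_{t=1}^p\Big(\frac{P^7}{1+\lambda\rho_t}\Big)^{m/2}.
\end{equation}

\textbf{Step 3.} Let $\omega^*=\max_v\omega\{\theta:c(\theta)=v\}$. Integrate \eqref{lnd} against $\omega^{\otimes(p+1)}$ over pairwise compatible tuples, starting with the last variable. At each step, bound $(1+\lambda\rho_t)^{-m/2}$ by the sum of the corresponding terms over $l<t$, and apply \eqref{energy}. We obtain
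\[
\E\big[\one_{\mathcal{E}}(\omega^*)^{p+1}\big]\le X^p,\qquad X=P^{O(1)}k_\ell^{-m/2}\ge N^{-m/2}.
\]
By Markov's inequality, $\Prob(\mathcal{E},\ \omega^*>e^3X)\le e^{-3L}N^{m/2}\le e^{-2L}$. If $\omega^*\le e^3X$, at least $1/(e^3X)$ distinct tables occur. Together with \eqref{osc}, this proves the claim.
\end{proof}

\subsection{Many Near Misses Force an Exact Hit}
Fix a level $\ell$ and a table $v$. Give each level-$\ell$ cell $C$ the weight
\[
W(C)=\max_{B}\ \exp\big(-\|c(\theta_B)-v\|_1/\Delta_\ell\big),
\]
where $B$ ranges over the saturated level-$\ell$ blocks of $C$. If there are none, set $W(C)=0$.

There may be far more cells than data points, so the cells cannot be treated as independent trials. We instead sample a few cells in proportion to their weights and give each its own coins. Flipping these coins barely changes the total weight, which allows us to account for the bias of the sampling.

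\begin{proposition}\label{hit}
There are $\Gamma=P^{O(1)}$ with $\Gamma\ge P$ and $M=P^{O(n)}$ such that the following holds whenever $k_\ell\ge\Gamma^6$. Let $\F$ be a deterministic family of level-$\ell$ cells in the patch, and let $Y=\sum_{C\in\F}W(C)$. Let $\mathcal{A}$ be the event that $Y\ge M$, every saturated level-$\ell$ block of these cells is rich, and $v$ is attained in none of these cells. Then $\Prob(\mathcal{A})\le e^{-2L}$.
\end{proposition}
\begin{proof}
Write $k,s,\Delta$ for $k_\ell,s_\ell,\Delta_\ell$, and discard cells without saturated blocks. Set
\begin{gather*}
\eta=(2e^33^mP^\beta)^{-1},\qquad p=\lceil3L/\eta\rceil,\qquad \Gamma=10pL,\\
r=\Gamma^9s,\qquad \rho=\Gamma^{25}s,\qquad M_0=(3\Gamma^{25})^n,\qquad M=4p^2M_0 .
\end{gather*}
We may assume that $\F$ has at least $M$ cells. In particular, $r\le\rho\le s_0$. Call two cells \emph{far apart} if their centers are at distance more than $\rho$. At most $M_0$ cells are not far from a given cell.

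\textbf{Step 1.} Given the data, draw $p$ cells independently with probabilities $W(C)/Y$. When $Y\ge M$, they are pairwise far apart with probability at least $1-p^2M_0/M\ge1/2$. Hence
\begin{equation}\label{replica}
\Prob(\mathcal{A})\le2\sum_{(C_1,\dots,C_p)}\E\Big[\one_{\mathcal{A}}\,Y^{-p}\prod_tW(C_t)\Big],
\end{equation}
where the sum runs over tuples of cells that are pairwise far apart.

Fix such a tuple. Apply Lemma~\ref{coins} with $\theta^t$ the center of $C_t$, with $r_t=r$, and with $\Pi_t$ the set of the other centers. Let $\E_1$ and $\Prob_1$ denote conditioning on the first stage. For $\theta\in C_t$ we then have
\begin{equation}\label{shift}
c(\theta)=c^0(\theta)+Z_t,
\end{equation}
where $c^0$ is determined by the first stage. Conditionally, the coordinates $Z_{tj}\sim\mathrm{Bin}(n_{tj},1/2)$ are independent over all $t$ and $j$. In particular, the first stage determines $\mathcal{D}(B)$ for every block of $C_t$.

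\textbf{Step 2.} We show that the flips hardly change $Y$. Since $\E n_{tj}\ge\Gamma^7k$, we have $n_{tj}\ge\Gamma^6k$ except with probability $e^{-\Gamma^7/8}$.

Let $B$ be a block whose cell is far from every $C_t$. By Lemma~\ref{coins}(d), the expected number of coins affecting $c(\theta_B)$ is at most $4pP\lambda r^2/\rho\le k/\Gamma^4$. Since $k\ge\Gamma^6$, Chernoff's bound shows that there are at most $6k/\Gamma^4$ of them, except with probability $e^{-\Gamma^2}$. In that case, Hoeffding's inequality gives
\[
\|c(\theta_B)-\E_1c(\theta_B)\|_1\le m\sqrt{6k/\Gamma^3}\le\Delta/p
\]
except with probability $2me^{-2\Gamma}$. Let $\mathcal{S}$ be the event that this bound holds for all such blocks and that all $n_{tj}\ge\Gamma^6k$. Then $\Prob(\mathcal{S})\ge1-e^{-\Gamma}$.

Define $\bar Y$ in the same way as $Y$, but using only the cells far from every $C_t$, and with $\E_1c(\theta_B)$ in place of $c(\theta_B)$. It is determined by the first stage. On $\mathcal{S}$,
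\[
e^{-1/p}\bar Y\le Y\le e^{1/p}\bar Y+pM_0 .
\]
Let $\mathcal{G}$ be the first-stage event that $\bar Y\ge p^2M_0$, all $n_{tj}\ge\Gamma^6k$, and all saturated blocks of $C_1,\dots,C_p$ are rich. It follows that
\begin{equation}\label{stable}
\mathcal{A}\cap\mathcal{S}\subseteq\mathcal{G},\qquad\text{and}\qquad e^{-1}\le(Y/\bar Y)^p\le e^2\ \text{ on }\mathcal{G}\cap\mathcal{S}.
\end{equation}

\textbf{Step 3.} Let $\mathcal{H}_t$ be the event that $v-c(\theta_B)\in\mathcal{D}(B)$ for some saturated block $B$ of $C_t$. It implies that $v$ is attained in $C_t$. We claim that, on $\mathcal{G}$,
\begin{equation}\label{onecell}
\E_1\big[W(C_t)\one_{\mathcal{H}_t^c}\big]\le(1-\eta)\,\E_1W(C_t)+e^{-\Gamma/2}.
\end{equation}
Let $\pi$ be the conditional mass function of $Z_t$. For integer vectors with $\|u-u'\|_1\le2\Gamma\Delta$,
\begin{equation}\label{flat}
\pi(u)\le2\pi(u')+e^{-2\Gamma}.
\end{equation}
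Indeed, if some $|u_j-n_{tj}/2|$ exceeds $\sqrt{\Gamma n_{tj}}$, Hoeffding's inequality gives $\pi(u)\le e^{-2\Gamma}$. Otherwise, each unit step from $u$ toward $u'$ changes $\log\pi$ by $O(\sqrt{\Gamma/n_{tj}})$, where $j$ is the coordinate being changed. The total change is $O(P\Gamma^{-3/2})\le\log2$.

For a saturated block $B$ of $C_t$, put $u_B=v-c^0(\theta_B)$. Let $\pi_B$ be the minimum of $\pi$ over integer vectors within $\ell_1$-distance $\Delta$ of $u_B$. Richness gives
\[
\Prob_1\big(v-c(\theta_B)\in\mathcal{D}(B)\big)\ge\pi_B\Delta^m/P^\beta .
\]
Now apply \eqref{flat} to the values of $Z_t$ within distance $\Gamma\Delta$ of $u_B$, and use $\sum_{u\in\mathbb{Z}^m}e^{-\|u\|_1/\Delta}\le(3\Delta)^m$. This yields
\begin{align*}
\E_1e^{-\|c(\theta_B)-v\|_1/\Delta}
&\le(3\Delta)^m(2\pi_B+e^{-2\Gamma})+e^{-\Gamma}\\
&\le2\cdot3^mP^\beta\,\Prob_1\big(v-c(\theta_B)\in\mathcal{D}(B)\big)+2e^{-\Gamma}.
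\end{align*}
Choose a maximal set of saturated blocks of $C_t$ whose vectors $u_B$ are pairwise more than $2\Delta$ apart in $\ell_1$. For these blocks the events $v-c(\theta_B)\in\mathcal{D}(B)$ are disjoint, and $W(C_t)$ is at most $e^2$ times the sum of their exponential terms. Summing over at most $e^L$ blocks gives
\[
\E_1W(C_t)\le(e\eta)^{-1}\Prob_1(\mathcal{H}_t)+e^{-\Gamma/2}.
\]
Since $W(C_t)\ge1/e$ on $\mathcal{H}_t$, inequality \eqref{onecell} follows.

\textbf{Step 4.} By \eqref{shift}, the pairs $(W(C_t),\one_{\mathcal{H}_t})$ are conditionally independent. We use \eqref{stable}, then \eqref{onecell}, and then \eqref{stable} again. All integrands lie in $[0,1]$, so
\begin{align*}
\E\Big[\one_{\mathcal{A}}Y^{-p}\prod_tW(C_t)\Big]
&\le e\,\E\Big[\one_{\mathcal{G}}\bar Y^{-p}\prod_t\E_1\big[W(C_t)\one_{\mathcal{H}_t^c}\big]\Big]+e^{-\Gamma}\\
&\le e(1-\eta)^p\,\E\Big[\one_{\mathcal{G}}\bar Y^{-p}\prod_tW(C_t)\Big]+O(p)e^{-\Gamma/2}\\
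&\le e^3(1-\eta)^p\,\E\Big[Y^{-p}\prod_tW(C_t)\Big]+O(p)e^{-\Gamma/2}.
\end{align*}
The last expectations sum to at most $1$ over all tuples, and there are at most $e^{pL}$ tuples. By \eqref{replica},
\[
\Prob(\mathcal{A})\le2e^3e^{-3L}+O(p)e^{-4pL}\le e^{-2L}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Apply Proposition~\ref{rich} to every saturated block in every patch with $k_0\ge2K$. Apply Proposition~\ref{hit} to every $v\in\{0,\dots,N\}^m$ and every initial segment of the cell order, at every level with $k_\ell\ge\Gamma^6$. Including Lemma~\ref{overlap}, with probability $1-O(e^{-L})\ge1-N^{-10}$ the event $\mathcal{E}$ holds and none of the exceptional events occurs. This event does not depend on $\T$, and we assume it below. Correctness is Proposition~\ref{correct}.

Initializing a patch and processing its root cost $P^{O(n)}(N+|\T|)\le QN^{m/2}P^{O(n)}$. It remains to bound the later calls in a patch with $\hat k_0>\gamma_1L$.

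Call a level-$\ell$ block $B$ of a cell $C$ \emph{active} if there are $\theta\in B$ and $v\in\T$ such that $\|c(\theta)-v\|_1\le\Delta_\ell$ and $v$ is attained in no level-$\ell$ cell earlier than $C$. The parent of an active block is active, with the same $\theta$ and $v$. Let $A_\ell$ be the total capacity of the active level-$\ell$ blocks.

\textbf{Step 1.} We count the active saturated blocks. Since $k_\ell\le N$, the list $\T$ is covered by $O(Q(N/k_\ell)^{m/2})$ cubes of side $\sqrt{k_\ell}$. Assign each active block to a cube containing its table $v$. By \eqref{osc}, the table $c(\theta_B)$ is then within $\ell_1$-distance $3\Delta_\ell$ of every point of that cube. By \eqref{noise}, blocks of one cell assigned to one cube have means $\mu(\theta_B)$ within $7\Delta_\ell$ of each other. So there are at most $P^{O(1)}$ of them. Level $0$ has a single cell, and hence $A_0\le QN^{m/2}P^{O(1)}$.

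Now suppose $k_\ell\ge\Gamma^6$. Fix a cube and consider the cells with a saturated block assigned to it. Let $C$ be the last of these cells, and let $v$ be the table of one of its assigned blocks. No cell before $C$ attains $v$. By Proposition~\ref{hit}, the cells before $C$ have total weight less than $M$ with respect to $v$. Each cell under consideration has weight at least $e^{-3}$, so there are at most $e^3M+1$ of them. The active saturated blocks of this level therefore have total capacity at most $QN^{m/2}P^{O(n)}$.

\textbf{Step 2.} We bound $A_\ell$. The capacities of the children of an unsaturated block sum to its own capacity. Those of a saturated block sum to at most $4^n2^mk_{\ell+1}^{m/2}=4^nk_\ell^{m/2}$. Thus $A_{\ell+1}\le4^nA_\ell$ at every level, and Step 1 gives
\[
A_{\ell+1}\le A_\ell+QN^{m/2}P^{O(n)}\qquad\text{when }k_\ell\ge\Gamma^6 .
\]
There are at most $L$ levels, and only $O(\log P)$ of them have $k_\ell<\Gamma^6$. Consequently,
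\begin{equation}\label{total}
\sum_\ell A_\ell\le QN^{m/2}P^{O(n)}.
\end{equation}

\textbf{Step 3.} We charge the work to the capacity. Charge each call to the boxes that survived line~\ref{prune} in its parent. By Proposition~\ref{correct}, a surviving pair of a level-$\ell$ cell $C$ and a box is charged at most $P^{O(n)}k_\ell$. For such a pair, Lemma~\ref{poly} provides $\theta\in C$ and a missing table $v$ in the box with $\|c(\theta)-v\|_1\le\Delta_\ell/2$. No earlier cell attains $v$.

Let $U\subseteq C$ be a cube of side $s_\ell/\sqrt{k_\ell}$ containing $\theta$. By \eqref{mean}, it meets $O(1)$ level-$\ell$ blocks of $C$. By \eqref{mean} and \eqref{noise}, $c$ varies by at most $\Delta_\ell/2$ on $U$, so all these blocks are active. For $\ell\le\ell'\le\ell^*$, a level-$\ell'$ cell contains at most the fraction
\[
\min\{1,k_{\ell'}/\sqrt{k_\ell}\}^n\le k_{\ell'}^2/k_\ell\le k_{\ell'}^{m/2}/k_\ell
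\]
of the volume of $U$, because $n\ge2$ and $m\ge4$. Induction from the leaves gives $\capa(B)\ge k_\ell\vol(U\cap B)/\vol(U)$ for all blocks at these levels.

The surviving pair therefore yields an active block of $C$ with capacity $\Omega(k_\ell)$. A block arises from at most $P^{O(1)}$ pairs, since the box must lie within $2\Delta_\ell$ of $c(\theta_B)$. The total charge is thus at most $P^{O(n)}\sum_\ell A_\ell$. Applying \eqref{total} and summing over the patches completes the proof. \qed

\section{Variations: Different Fairness Measures}\label{s:var}
The algorithm never uses the objective. A criterion enters only through the list $\T$ and the final comparison of tables.

\begin{corollary}\label{cor}
In the setting and on the event of Theorem~\ref{main}, the following hold.
\begin{enumerate}[(i)]
\item For every $\Psi$, problem \eqref{problem} is solved exactly in time $O(N^{2G}F)$ and $O(N^{2G})$ evaluations of $\Psi$.
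\item If the table must satisfy $r$ given independent linear equations, the time falls to $O(N^{2G-r/2}F)$, with $O(N^{2G-r})$ evaluations.
\item A classifier with a prescribed table is found, if one exists, in time $O(N^GF)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In (i), take all tables, so that $Q=O(N^{m/2})$. In (ii), list the feasible tables by running through $m-r$ free coordinates. They lie in an affine subspace of dimension $m-r$, so $Q=O(N^{(m-r)/2})$. In (iii), $Q=1$.
\end{proof}

We remark that (i) for two groups, each of the four measures in \cite{yx} imposes one linear equation at zero tolerance, giving time $O(N^{3.5}F)$, while equalized odds imposes two and gives $O(N^3F)$; (ii) ratio criteria, such as predictive parity and the $F_1$ score, fall under part (i), alone or combined with other constraints; and (iii) one run over all tables determines the exact trade-off between accuracy and fairness for every measure, penalty and tolerance.

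\section{The Dependence on the Noise Level Is Necessary}\label{s:lower}
Theorem~\ref{main} moves the number of features from the exponent of $N$ to the exponent of $1/\sigma$. It cannot be removed from both. We use the following result of \cite{chen} in its randomized form. Unless the randomized exponential time hypothesis fails, no bounded-error algorithm detects a $k$-clique in a $q$-vertex graph in time $f(k)q^{o(k)}$, for any computable $f$. The use of orthogonal planes below follows \cite{gkr}.

\begin{proposition}\label{lower}
Assume the randomized exponential time hypothesis. No algorithm in the bit model minimizes the number of errors in Model A, with success probability at least $3/4$, in time $f(n)N^{O(1)}\sigma^{-o(n)}$ for a computable $f$.
\end{proposition}
\begin{proof}
Take a graph on $[q]$ with $2\le k\le q$, and put $n=2k$, $\epsilon=q^{-2}$ and $\delta=\epsilon/(10\sqrt n)$. Split $\mathbb{R}^n$ into $k$ coordinate planes. Let $p_{ta}$ be the unit vector at angle $2\pi a/q$ in plane $t$, and give it a positive label. Two distinct points $p_{ta}$ and $p_{t'a'}$ \emph{conflict} if $t=t'$ or if $aa'$ is not an edge.

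Place $kq$ negatively labeled points at each center $\pm e_l/2$, for $l\in[n]$, and at $(1+\epsilon)(p+p')/2$ for each conflicting pair $p,p'$. Assign groups arbitrarily. Since $(1+\epsilon)^2\cos^2(\pi/q)\le1-\epsilon$ and $\epsilon\le1/4$, all centers lie in the unit ball. For a suitable $\sigma=q^{-O(1)}$, with probability at least $0.99$ no pair is redrawn and every point moves by Euclidean distance at most $\delta$. Assume that this happens.

If $a_1,\dots,a_k$ is a clique, take $w=(1+\epsilon)\sum_tp_{ta_t}$ and $b=-1$. The $k$ chosen positive centers have score $\epsilon$. Every conflicting pair contains an unchosen point, so every negative center has score at most $-\epsilon$. Since $\delta\|w\|_2<\epsilon$, this classifier makes at most $kq-k$ errors.

Conversely, a classifier with at most $kq-k$ errors is correct on at least $k$ positive points and on some copy of every negative center. Scale it so that $\|w\|_2=1$. The centers $\pm e_l/2$ force $b\le\delta-1/(2\sqrt n)\le-0.4/\sqrt n$. If two conflicting positive points were both correct, we would have $(1+\epsilon)(-\delta-b)+b\le\delta$. This gives $b\ge-3\delta/\epsilon=-0.3/\sqrt n$, a contradiction. The correct positive points therefore form a $k$-clique.

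Since $N$ and $1/\sigma$ are polynomial in $q$, the assumed algorithm would detect cliques in time $f(2k)q^{o(k)}$.
\end{proof}

\section{Conclusion}\label{s:end}
On smoothed data with a fixed number of groups, every criterion based on group-wise confusion matrices can be optimized exactly over linear classifiers, with high probability. The exponent of $N$ is set by the number of groups, whatever the number of features. This is a complexity result: the factor $F$ is large, and we make no claim of practical speed. The proof does not cover unperturbed discrete features, margin-weighted losses, or the multiclass and deep classifiers considered in \cite{yx}. It also remains open whether a single prescribed table can be decided in nearly linear time.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford and H. Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
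\bibitem{alabi} D. Alabi, N. Immorlica and A. T. Kalai. Unleashing linear optimizers for group-fair learning and optimization. \emph{COLT}, 2018.
\bibitem{bv} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{berman} S. M. Berman. Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.}, 23, 1973.
\bibitem{ckkms} G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. \emph{COLT}, 2024.
\bibitem{chen} J. Chen, X. Huang, I. A. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72, 2006.
\bibitem{eos} H. Edelsbrunner, J. O'Rourke and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM J. Comput.}, 15, 1986.
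\bibitem{gkr} P. Giannopoulos, C. Knauer and G. Rote. The parameterized complexity of some geometric problems in unbounded dimension. \emph{IWPEC}, 2009.
\bibitem{grill} J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. \emph{NeurIPS}, 2018.
\bibitem{he} X. He and M. A. Little. An efficient, provably optimal algorithm for the 0-1 loss linear classification problem. arXiv:2306.12344.
\bibitem{justin} N. Justin, Q. Sun, A. G\'omez and P. Vayanos. Responsible machine learning via mixed-integer optimization. arXiv:2505.05857, 2025.
\bibitem{kkm} D. Kane, A. Klivans and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. \emph{COLT}, 2013.
\bibitem{mp} M. Matheny and J. M. Phillips. Approximate maximum halfspace discrepancy. arXiv:2106.13851, 2021.
\bibitem{mcdonald} D. R. McDonald. On local limit theorem for integer-valued random variables. \emph{Theory Probab. Appl.}, 24, 1980.
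\bibitem{morters} P. M\"orters and Y. Peres. \emph{Brownian Motion}. Cambridge University Press, 2010.
\bibitem{mop} A. Munteanu, S. Omlor and J. M. Phillips. Hardness of high-dimensional linear classification. arXiv:2603.19061, 2026.
\bibitem{nemecek} J. N\v{e}me\v{c}ek, M. Kozdoba, I. Kryvoviaz, T. Pevn\'y and J. Mare\v{c}ek. Intersectional fairness via mixed-integer optimization. arXiv:2601.19595, 2026.
\bibitem{olfat} M. Olfat and A. Aswani. Spectral algorithms for computing fair support vector machines. arXiv:1710.05895, 2017.
\bibitem{pitt} L. D. Pitt. Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.}, 27, 1978.
\bibitem{renegar} J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.}, 13, 1992.
\bibitem{st} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 51, 2004.
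\bibitem{talagrand} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.
\bibitem{woodworth} B. Woodworth, S. Gunasekar, M. I. Ohannessian and N. Srebro. Learning non-discriminatory predictors. \emph{COLT}, 2017.
\bibitem{yx} Q. Ye and W. Xie. Unbiased subdata selection for fair classification: a unified framework and scalable algorithms. arXiv:2012.12356, 2020.
\bibitem{zafar} M. B. Zafar, I. Valera, M. Gomez-Rodriguez and K. P. Gummadi. Fairness constraints: a flexible approach for fair classification. \emph{J. Mach. Learn. Res.}, 20, 2019.
\end{thebibliography}

\end{document}
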